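# Measuring the Latent Space in a Solvable Model of Neural Scaling Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the solvable model of Maloney, Roberts and Sully, data come from a latent space of dimension $M$ with spectrum $I^{-1-\alpha}$, and the scaling law lasts until the available resources reach $M$. We ask how large an experiment must be in order to measure $M$, and prove that it can be polynomially smaller than $M$. A table of $n$ features on $n$ samples reveals $M$ exactly when $M\ll n^{1+1/\alpha}$. For the training curve of one task, the limit is $n^{1+1/(2\alpha)}$. Noise of unknown strength lowers these limits to $n^{1+1/(1+2\alpha)}$ and $n^{1+1/(2+4\alpha)}$. In every case, and for any number of outputs, we find the optimal rate of estimation. It is attained by four log-determinants, with no knowledge of the exponent or amplitude of the spectrum. For noiseless training curves with few outputs we also compute the exact Fisher information.

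## 1 Introduction

Maloney, Roberts and Sully [1] explain neural scaling laws with a model that has three scales: the number of features $N$, the number of samples $T$, and the dimension $M$ of a hidden latent space. The loss falls as a power law while $N,T\ll M$, and the law ends when the resources reach $M$. They close by asking whether $M$ could be measured in practice, perhaps by adding it to the fit of the loss.

Such a measurement is useful only if it can be made well before the law ends. This raises three questions:

- How large an experiment is needed to detect that $M$ is finite, and how accurately does it determine $M$?
- Does the loss carry as much information about $M$ as the features do?
- What changes when the noise level must also be fitted?

We answer all three within the model. The largest visible latent dimension $M_*$ is as follows.

| observation | no noise | noise of unknown strength |
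|---|---|---|
| feature table, $n=\min(N,T)$ | $n^{1+1/\alpha}$ | $n^{1+1/(1+2\alpha)}$ |
| training curve, $n$ samples, one output | $n^{1+1/(2\alpha)}$ | $n^{1+1/(2+4\alpha)}$ |

For $M\ll M_*$, one estimator recovers $M$ with vanishing relative error, at the optimal rate. For $M\gg M_*$, no method can distinguish $M$ from infinity, even if it is told the exponent and amplitude.

Later work on this model and its relatives computes the loss from a given spectrum [2–4]. The inverse problem has been studied as spectrum estimation and matrix sketching [5–8], mostly in the worst case over spectra. A recent paper treats the extrapolation of ridge bias curves with no parametric form [10]. To our knowledge, no threshold for locating the end of a power law has been found before.

The plan is as follows. In §2 we explain the exponents informally. In §3 we define the experiments, prove the upper and lower bounds, assemble them in §3.4, and compare with earlier methods. We interpret the results in §4 and conclude in §5. Appendix A contains two Gaussian estimates, and Appendix B computes the Fisher information.

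## 2 Prerequisites for Measuring $M$

This section is heuristic, and the proofs do not use it.

### 2.1 The Signal

Take $\lambda_I=I^{-1-\alpha}$ and noise variance $\sigma^2$. With $t$ samples and unlimited features, the large-size solution [1, 2] gives a prediction error $t\kappa$, where

$$t=\frac{\sigma^2}{\kappa}+\sum_{I\le M}\frac{\lambda_I}{\lambda_I+\kappa}.$$

For $M=\infty$ and $\sigma=0$ the error is $k_\alpha t^{-\alpha}$, with

$$k_\alpha=\left[\frac{\pi/(1+\alpha)}{\sin(\pi/(1+\alpha))}\right]^{1+\alpha}.$$

Removing the eigenvalues beyond $M$ changes the sum by $-p_1/\kappa+p_2/\kappa^2-\cdots$, where $p_j=\sum_{I>M}\lambda_I^j$. The first term changes the error by a relative amount of order $(t/M)^\alpha$.

This first term is the same as noise of *negative* variance $-p_1$. If the noise level is unknown, it is absorbed entirely. The surviving signal is then the $p_2$ term, of relative size $(t/M)^{1+2\alpha}$.

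### 2.2 The Fluctuations

A training curve with $C$ outputs consists of $nC$ numbers, and a square feature table of $n^2$. Averaging $\mathcal N$ numbers suggests a relative precision $\mathcal N^{-1/2}$. Equating this with the signal gives the four thresholds.

Two points need proof. The data are strongly dependent and dominated by the top eigenvalues, so it is not clear that this precision can be reached. Also, a table with $N\gg T$ contains far more than $n^2$ numbers, and we must show that they do not help.

## 3 A Statistical Analysis

### 3.1 Setup

**Data.** Sample $t$ has latent coordinates $x_{It}=\sqrt{\lambda_I}\,g_{It}$ for $I\le M$. Here $\lambda_I=\lambda_+I^{-1-\alpha}$, the $g_{It}$ are independent standard Gaussians, and $M=\infty$ is allowed. The feature weights $u$ and label weights $w$ are standard Gaussian, since their variances in [1] only rescale $\lambda_+$. None of $x,u,w$ is observed.

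With $g_I=(g_{I1},\dots,g_{Im})^T$, define the $m\times m$ Gram matrix

$$W_m=\sigma^2\mathbb 1+\sum_{I\le M}\lambda_I\,g_Ig_I^T .$$

**The feature table.** We observe the $N\times T$ matrix $ux$ plus independent noise of variance $\sigma^2$ in each entry. Labels can be counted as extra rows. Put $n=\min(N,T)$.

Given $x$, the rows are independent $N(0,W_T)$ vectors. Given $u$, the columns are independent Gaussian vectors whose covariance has the law of $W_N$. In either case, the table can be simulated from $W_n$ without knowing the parameters.

**The training curve.** There are $C$ labels $y=wx+\text{noise}$ per sample, with noise variance $\sigma^2$. The learner has unlimited features and uses the optimal ridge parameter $\sigma^2$. For $t=1,\dots,n$ it predicts the labels of sample $t$ from the earlier samples, and we observe only its errors $e_t\in\mathbb R^C$. This is prequential evaluation [11].

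Given $x$, each output is an $N(0,W_n)$ vector and the prediction is its conditional mean. Hence

$$e_t=\sqrt{D_t}\,z_t,\qquad D_t=\frac{\det W_t}{\det W_{t-1}}=\min_{\beta_t=1}\beta^TW_t\beta, \tag{1}$$

where the $z_t$ are standard Gaussian vectors, independent of each other and of $x$. The curve can therefore also be simulated from $W_n$.

**Parameters.** Fix $0<\alpha_-<\alpha_+$ and a large constant $K$ depending on them. A parameter $\theta=(\lambda_+,\alpha,M,\sigma)$ has $\lambda_+>0$, $\alpha\in[\alpha_-,\alpha_+]$ and $Kn\le M\le\infty$. We consider two families:

- in $\Theta_0$, $\sigma=0$, and we put $\vartheta=\alpha$;
- in $\Theta_1$, $0\le\sigma^2\le\lambda_+n^{-\alpha}$, and we put $\vartheta=1+2\alpha$.

Define

$$X(M)=(n/M)^{\vartheta},\qquad 
\mathcal N=\begin{cases}n^2&\text{for the table},\\ n\min(C,n)&\text{for the curve}.\end{cases}$$

Throughout, $n$ is large. Constants in $\lesssim$ and $\asymp$ depend only on $\alpha_\pm$ and on the order of any fixed moment. Matrix norms are operator norms.

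Unless stated otherwise, we use units in which $\lambda_I=(n/I)^{1+\alpha}$, so that $\sigma^2\le n$. For cutoffs $M<M'$, set

$$V=\sum_{M<I\le M'}\lambda_Ig_Ig_I^T,\qquad p_j=\sum_{M<I\le M'}\lambda_I^j .$$

Comparing sums with integrals gives

$$X(M)-X(M')\asymp p_1/n\ \text{ in }\Theta_0,\qquad X(M)-X(M')\asymp p_2/n\ \text{ in }\Theta_1. \tag{2}$$

We will use the following estimates, proved in Appendix A.

**Lemma 1.** *Let $W=\sigma^2\mathbb 1+\sum_I\lambda_I'g_Ig_I^T$ be $m\times m$. Suppose that $\sigma^2\le m\lambda_m$, that $0\le\lambda_I'\le\lambda_I$, and that $\lambda'_I=\lambda_I$ for $I\le20m$. Let $W_{(0)}$ be the sum of the first $20m$ rank-one terms, $W_{(1)}$ the sum of the first $\lfloor m/20\rfloor$, and $W_{(2)}=W-W_{(1)}$. Let $\Pi$ project onto $\ker W_{(1)}$, let $G$ have rows $g_I^T$, and let $\Lambda'=\operatorname{diag}(\lambda'_I)$.*

1. *For all $m\ge1$ and $p\le 8m$, $\|W_{(0)}^{-1}\|\lesssim1/(m\lambda_m)$ in $L^p$, uniformly in $p$. This remains true after deleting any one term.*
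2. *For fixed $p$ and large $m$, $\|W_{(2)}\|\lesssim m\lambda_m$ in $L^p$. Also $W^{-1}\succeq\Pi/\|W_{(2)}\|$.*
3. *For fixed $p$ and large $m$, $\|\Lambda'GW^{-1}\|\lesssim m^{-1/2}$ in $L^p$, and $\operatorname{Var}\log\det W\lesssim1$.*

### 3.2 Estimating the Cutoff

There are four unknowns, so we use four sizes. For a small constant $\rho$, put

$$m_i=\lfloor\rho^{4-i}n/2\rfloor,\qquad f_i(\theta)=\frac{1}{m_i}\,\mathbb E\log\det W_{m_i},\qquad i=1,\dots,4.$$

Each $f_i$ is easy to estimate. Write $m=m_i$.

- For the table, take a $2m\times m$ block $\varphi$. By Bartlett's decomposition [14], $\log\det\varphi^T\varphi=\log\det W_m+\sum_{l=m+1}^{2m}\log\chi^2_l$, with independent terms.
- For the curve, (1) gives $\sum_{t\le m}\log|e_t|^2=\log\det W_m+\sum_{t\le m}\log|z_t|^2$.

Subtract the known means of the chi-squared terms and divide by $m$ to obtain $Z_i$. Since $\operatorname{Var}\log\chi_l^2\lesssim1/l$, Lemma 1 gives

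$$\mathbb E|Z-f(\theta)|^2\lesssim1/\mathcal N. \tag{3}$$

It remains to show that $f$ determines $X(M)$ stably.

**Proposition 2.** *For $\rho$ small enough, any $\theta,\theta'$ in the same family satisfy*

$$|X(M)-X(M')|\lesssim|f(\theta)-f(\theta')|,$$

*where $X$ is computed with the exponent of $\theta$.*

*Proof.* Write

$$W=e^a\Big(\nu n\mathbb 1+\sum_{I\le M}(n/I)^{1+\alpha}g_Ig_I^T\Big),\qquad \nu\in[0,1].$$

We pass from $\theta'$ to $\theta$ by changing first $a$, then $\alpha$, and then $(\nu,M)$. Fix $m=m_i$ and $r=m/n$, and put $q_I=g_I^TW^{-1}g_I$. Until the last step, no constant depends on $\rho$.

*The amplitude.* Changing $a$ adds exactly $\delta a$ to $f_i$. We may now set $a=0$.

*The exponent.* We have $\partial_\alpha\log\det W=\sum_I\log(n/I)\lambda_Iq_I$. Moreover,

$$0\le\lambda_Iq_I\le1,\qquad \mathbb E\lambda_Iq_I\lesssim\lambda_I/\lambda_m,\qquad\sum_I\lambda_Iq_I=m-\nu n\operatorname{tr}W^{-1}.$$

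The first two bounds give $\sum_I|\log(m/I)|\,\mathbb E\lambda_Iq_I\lesssim m$. Lemma 1 gives $n\,\mathbb E\operatorname{tr}W^{-1}\lesssim mr^\alpha$, and $r^\alpha\log(1/r)\lesssim 1$. Therefore

$$\partial_\alpha f_i=\log(1/r)+O(1).$$

*The noise and the cutoff.* Start at the smaller cutoff, add $sV$ for $0\le s\le1$, and move $\nu$ linearly by $\delta\nu$. For $I$ in the added block, Gaussian integration by parts in $g_I$ gives

$$\mathbb Eq_I=\mathbb E\operatorname{tr}W^{-1}-s\lambda_Ib_I,\qquad b_I=\mathbb E\big[q_I\operatorname{tr}W^{-1}+g_I^TW^{-2}g_I\big].$$

Consequently,

$$\frac{d}{ds}\mathbb E\log\det W=(p_1+n\,\delta\nu)\,\mathbb E\operatorname{tr}W^{-1}-s\sum_I\lambda_I^2b_I .$$

We claim that $\mathbb E\operatorname{tr}W^{-1}\asymp\lambda_m^{-1}$ and $b_I\asymp\lambda_m^{-2}$. The upper bounds follow from Lemma 1(1). For the lower bounds, Lemma 1(2) gives

$$\operatorname{tr}W^{-1}\ge\frac{m}{2\|W_{(2)}\|},\qquad q_I\ge\frac{|\Pi g_I|^2}{\|W_{(2)}\|}.$$

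Since $\Pi$ is independent of $g_I$, the Cauchy–Schwarz inequality yields

$$b_I\gtrsim \frac{m(\mathbb E|\Pi g_I|)^2}{\mathbb E\|W_{(2)}\|^2}\gtrsim\lambda_m^{-2}.$$

Jensen's inequality gives the lower bound for the trace.

*Inversion.* Adding the three changes, with $r_i=m_i/n$,

$$f_i(\theta)-f_i(\theta')=\delta a+\delta\alpha\,\big[\log(1/r_i)+O(1)\big]+v_1A_i+v_2B_i .$$

Here $A_i\asymp r_i^\alpha$ and $B_i\asymp r_i^{1+2\alpha}$. Also $|v_2|=p_2/n$, and in $\Theta_0$ we have $|v_1|=p_1/n$.

Expand the determinant of this $4\times4$ system along its last two columns. Each term is some $A_iB_j$ times a minor of size $O(\log(1/\rho))$. The term containing $A_3B_4$ has size $\asymp\rho^\alpha\log(1/\rho)$ when $\rho$ is small. Every other term is $O(\rho^{2\alpha}\log(1/\rho))$.

For a small fixed $\rho$, the determinant is thus bounded away from zero and the entries are bounded. Hence $|v_1|+|v_2|\lesssim|f(\theta)-f(\theta')|$, and (2) finishes the proof. ∎

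### 3.3 Hiding the Cutoff

Fix $\alpha$, $\lambda_+$ and cutoffs $Kn\le M<M'\le\infty$. Put $\epsilon=0$ in $\Theta_0$ and $\epsilon=1$ in $\Theta_1$. We compare the two models

$$(M',\sigma^2)\qquad\text{and}\qquad(M,\sigma^2+\epsilon p_1). \tag{4}$$

In $\Theta_1$, extra noise replaces the missing trace. Write $\delta X=X(M)-X(M')$.

#### The Gram Matrix

Let $\nabla$ be the matrix of operators $\nabla_{ab}=\frac12(1+\delta_{ab})\,\partial/\partial W_{ab}$, and let $\nabla^j$ be its matrix power. The next lemma says that the leading $20n$ latent directions smooth the law of $W_n$. It is proved in Appendix A.

**Lemma 3.** *Let $W_{(0)}$ be as in Lemma 1 with $m=n$. There is a constant $c_0$ with the following property. If $F$ is smooth and compactly supported, $|F|\le1$, and $1\le j\le1+\log n$, then for every fixed symmetric matrix $S$ and vector $g$,*

$$\big|\mathbb E\operatorname{tr}\nabla^jF(W_{(0)}+S)\big|\le c_0^j,\qquad\big|\mathbb E\,g^T\nabla^jF(W_{(0)}+S)\,g\big|\le c_0^j|g|^2 .$$

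The first bound has no factor of $n$, although it involves a trace. This is what makes the thresholds sharp.

**Proposition 4.** *The laws of $W_n$ under (4) are at total variation distance $\lesssim n\,\delta X$.*

*Proof.* Let $W$ be the Gram matrix of the second model, and interpolate by

$$W(s)=W+s(V-\epsilon p_1\mathbb 1).$$

For $F$ as in Lemma 3,

$$\frac{d}{ds}\mathbb EF=\sum_{M<I\le M'}\lambda_I\,\mathbb E\,g_I^T\nabla F\,g_I-\epsilon p_1\mathbb E\operatorname{tr}\nabla F .$$

Gaussian integration by parts gives, for each $j$,

$$\mathbb E\,g_I^T\nabla^jF\,g_I=\mathbb E\operatorname{tr}\nabla^jF+2s\lambda_I\,\mathbb E\,g_I^T\nabla^{j+1}F\,g_I .$$

Apply this $k=\lfloor\log n\rfloor$ times. When $\epsilon=1$ the first-order terms cancel, so in both cases

$$\frac{d}{ds}\mathbb EF=\sum_{j=1+\epsilon}^k(2s)^{j-1}p_j\,\mathbb E\operatorname{tr}\nabla^jF+(2s)^k\sum_I\lambda_I^{k+1}\,\mathbb E\,g_I^T\nabla^{k+1}F\,g_I .$$

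Condition on everything except $W_{(0)}$ and use Lemma 3. Choose $K$ so that $2c_0\lambda_M\le e^{-2}$. Since $p_j\le p_{1+\epsilon}\lambda_M^{j-1-\epsilon}$,

$$\Big|\frac{d}{ds}\mathbb EF\Big|\lesssim p_{1+\epsilon}\Big(\sum_{i\ge0}e^{-2i}+ne^{-2(k-1)}\Big)\lesssim p_{1+\epsilon}.$$

Integrate over $s$, take the supremum over $F$, and use (2). ∎

#### The Training Curve

**Proposition 5.** *The laws of the training curve under (4) satisfy*

$$\mathrm{TV}^2\lesssim Cn\,\delta X^2+\epsilon\,C\,\delta X .$$

*Proof.* Reveal all the Gaussian variables $g_{It}$. They have the same law in both models, and revealing them cannot decrease the distance.

Fix $t$ and put $U=V-\epsilon p_1\mathbb 1$. Let $D,D'$ be the minima (1) for $W$ and $W+U$, and let $\beta$ be the minimizer for $W$. Then $W\beta$ is a multiple of the last basis vector. Expanding the second minimization around $\beta$ gives

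$$\beta^TU\beta-\|(W+U)^{-1}\|\,|U\beta|^2\ \le\ D'-D\ \le\ \beta^TU\beta. \tag{5}$$

Both $W$ and $W+U$ dominate $W_{(0)}$, and $|\beta|^2/D\le\|W_{(0)}^{-1}\|$. By Lemma 1, the last norm is $\lesssim1/n$ in $L^8$ for every $t\le n$.

The unit vector $b=\beta/|\beta|$ and the matrix $W_{(0)}$ are independent of $U$. If $\epsilon=0$, then $D'\ge D$ and $\mathbb E(b^TUb)^2\le3p_1^2$. If $\epsilon=1$, then

$$\mathbb E(b^TUb)^2=2p_2,\qquad \mathbb E|Ub|^2=(t+1)p_2,\qquad\mathbb E|Ub|^4\lesssim(np_2)^2.$$

The last bound is the equivalence of moments for Gaussian polynomials of degree two [16]. In both cases, (5) and (2) give

$$\mathbb E(D'/D-1)^2\lesssim\delta X^2+\epsilon\,\delta X/n .$$

Given the $g_{It}$, the Hellinger affinity of the two curves is

$$\prod_t\bigg(\frac{2\sqrt{D_tD_t'}}{D_t+D_t'}\bigg)^{C/2}\ \ge\ 1-C\sum_t(D_t'/D_t-1)^2 .$$

The squared total variation is at most twice one minus the affinity. Taking expectations proves the claim. ∎

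### 3.4 The Result

**Theorem 6.** *Consider either experiment, and either family $\Theta_0$ or $\Theta_1$.*

**(a)** *There is an estimator $\widehat M$, using no knowledge of $\theta$ beyond its family, such that for every $\theta$,*

$$\mathbb E\Big[\big(n/\widehat M\big)^\vartheta-(n/M)^\vartheta\Big]^2\lesssim\frac1{\mathcal N}.$$

**(b)** *Let $Kn\le M<M'\le\infty$. Take any model in the family with cutoff $M'$ and $\sigma^2\le\frac12\lambda_+n^{-\alpha}$. There is a model in the family with cutoff $M$, and the same $\alpha$ and $\lambda_+$, such that*

$$\mathrm{TV}^2\lesssim\sqrt{\mathcal N}\,\big[(n/M)^\vartheta-(n/M')^\vartheta\big].$$

*Proof.* For (a), choose $\widehat\theta$ to minimize $|Z-f(\cdot)|$ up to $1/n$. Then

$$|f(\widehat\theta)-f(\theta)|\le2|Z-f(\theta)|+1/n,$$

and Proposition 2 and (3) apply.

For (b), use the pair (4). Both models lie in the family, because $p_1\le n/2$ when $K$ is large. Put $\eta=\sqrt{\mathcal N}\,\delta X$. For the table, and for the curve with $C\ge n$, Proposition 4 gives $\mathrm{TV}\lesssim\eta$. For the curve with $C<n$, Proposition 5 gives $\mathrm{TV}^2\lesssim\eta^2+\eta$. Since $\mathrm{TV}\le1$, either bound implies (b). ∎

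Now define

$$h=\sqrt{\mathcal N}\,(n/M)^\vartheta,\qquad M_*=n\,\mathcal N^{1/(2\vartheta)},$$

so that $h=(M_*/M)^\vartheta$.

- If $h\to\infty$, then $\widehat M/M=1+O_P(1/h)$. We can also reject $M=\infty$ reliably: by (3) and Proposition 2, the distance from $Z$ to $\{f(\theta):M=\infty\}$ is $\gtrsim h/\sqrt{\mathcal N}$ with probability tending to one. Under $M=\infty$ it is $O_P(1/\sqrt{\mathcal N})$.
- The relative error $1/h$ is optimal. By (b), cutoffs in the ratio $1+c/h$ give observations at distance at most $1/2$, for a small constant $c$. Such integer cutoffs exist because $M/h\ge K$.
- If $h\to0$, then (b) with $M'=\infty$ shows that no test improves asymptotically on guessing.

This proves the table in §1.

For noiseless curves we can also find the constant. Suppose $C=o(n)$, so that $\mathcal N=Cn$. Let $\theta_0$ have $\lambda_I=(n/I)^{1+\alpha}$ and $M=\infty$. Let $\theta_n$ have

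$$\lambda_I=e^{h_0/\sqrt{\mathcal N}}\,(n/I)^{1+\alpha+h_1/\sqrt{\mathcal N}},\qquad \sqrt{\mathcal N}(n/M)^\alpha\to h\in[0,\infty),$$

with $M=\infty$ if $h=0$. Both models have $\sigma=0$.

**Theorem 7.** *As an experiment in $(h_0,h_1,h)$, the training curve is locally asymptotically normal [17]. Its limit is the observation of $dY=\psi(\tau)\,d\tau+\sqrt2\,dB$ on $[0,1]$, where $B$ is a Brownian motion and*

$$\psi(\tau)=h_0+h_1\big(\partial_\alpha\log k_\alpha-\log\tau\big)-h\,\frac{1+\alpha}{\alpha k_\alpha}\,\tau^\alpha .$$

*The Fisher information for $h$ is*

$$J=\frac{(1+\alpha)^2}{2\alpha^2(1+2\alpha)k_\alpha^2}$$

*if the exponent and amplitude are known. It is $J\,[\alpha/(1+\alpha)]^4$ if both are fitted.*

The proof is in Appendix B. With the exponent and amplitude known, it follows that the total variation distance between cutoffs $M$ and $\infty$ tends to $2\Phi(h\sqrt J/2)-1$, where $\Phi$ is the normal distribution function. For $\alpha=1$, $J=32/(3\pi^4)$.

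### 3.5 Comparing to Other Methods

The feature table is a bilinear Gaussian sketch of $\operatorname{diag}(\sqrt{\lambda_I})$. Li, Nguyen and Woodruff [5] studied the estimation of rank and Schatten norms from such sketches. Kong and Valiant [6] recover a spectrum from estimates of its power sums.

For a power law, these sums are dominated by the top eigenvalues. The trace, for example, is estimated with error $\lambda_+n^{-1/2}$. It would expose the missing tail only for $M\ll n^{1/(2\alpha)}$, even with $\alpha$ and $\lambda_+$ known. Log-determinants extend this to $n^{1+1/\alpha}$, with both unknown.

Our lower bound follows a path of spectra along which a low power sum is held fixed. Yang [7] uses moment-preserving paths to prove sketching lower bounds up to logarithmic factors. The additional ingredient here is the dimension-free trace bound in Lemma 3, which holds for unequal eigenvalues.

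For flat spectra, Swartworth and Woodruff [8] compare Wishart matrices whose ranks differ by two, and Bubeck, Ding, Eldan and Rácz [12] determine when a Wishart matrix becomes Gaussian. Dobriban [9] shows that linear spectral statistics can respond to a bounded number of altered eigenvalues when dimension and sample size are proportional. Our estimator relies on the same effect, but the dimension may be arbitrarily large.

## 4 Discussion of Results

### 4.1 One Sample's Worth of Loss

A finite latent space lowers the loss by order $M^{-\alpha}$. One additional sample lowers it by order $n^{-1-\alpha}$. These are equal at $M=n^{1+1/\alpha}$. Noiseless features therefore reveal the cutoff as soon as it matters as much as a single training sample.

Equivalently, $n\gg M^{\alpha/(1+\alpha)}$ features and samples suffice. When $M$ is a large fixed multiple of $n$, the estimator finds it to within $O_P(1)$ dimensions. Increasing only one of $N$ and $T$ improves none of these rates.

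### 4.2 Features Against Losses

Suppose the features are clean and the labels have noise of unknown strength. At $\alpha=1/2$, the feature table reaches $M\approx n^3$, while the training curve of one task reaches only $M\approx n^{5/4}$. More outputs help, and they stop improving the rate at $C\approx n$.

Fitting the exponent and amplitude does not change the thresholds, but it can be expensive. By Theorem 7, it divides the information by $16$ at $\alpha=1$ and by $11^4$ at $\alpha=0.1$.

The coefficient used in the fit also matters. The improved fit in [1] subtracts $k_\alpha M^{-\alpha}$ from $k_\alpha t^{-\alpha}$. Appendix B shows that the leading correction for $t\ll M$ is $\frac{1+\alpha}{\alpha}M^{-\alpha}$. In that regime, the fit would return $M$ multiplied by $[\alpha k_\alpha/(1+\alpha)]^{1/\alpha}$.

### 4.3 Limitations

The estimator assumes an exact power law up to the cutoff. Near the noiseless table threshold, a bounded number of misplaced eigenvalues around index $n$ could compete with the signal. We have also assumed that the noise is at most of the order of the loss.

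Our curve bounds concern the errors in (1). They do not cover a loss evaluated on a much larger held-out set, although the table bound applies once those samples are counted in $T$.

## 5 Conclusion and Future Directions

Within the model of [1], the scale at which the scaling law ends can be measured by a polynomially smaller experiment. The exponent depends on whether one records features or errors, and on whether noise can replace the missing trace.

We have determined the constant only for noiseless curves with $C=o(n)$. For the feature table it should be a function of $N/T$, symmetric under exchanging the two. We leave its computation open.

## Appendix A: Gaussian Estimates

We use three standard facts about a standard Gaussian matrix $\Gamma$.

**(G1)** If $\Gamma$ is $m\times q$ with $q\ge19m$, then for $t\ge1$,

$$\mathbb P\Big(\|\Gamma^+\|\ge\frac{e\sqrt q}{q-m+1}\,t\Big)\le t^{-(q-m+1)}.$$

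See [13, Proposition 10.4]; the case $m=1$ is elementary. Consequently $\|\Gamma^+\|^2\lesssim1/q$ in $L^p$, uniformly for $p\le8m$.

**(G2)** If $\Gamma$ has $m$ columns and $A$ is fixed, then $\|A\Gamma\|\lesssim\|A\|_F+\sqrt m\|A\|$ in every fixed $L^p$. This follows from [13, Proposition 10.1] and (G3).

**(G3)** For $1\le p<\infty$, $\|F-\mathbb EF\|_{L^p}\lesssim\big\||\operatorname{grad}F|\big\|_{L^p}$ [15].

### A.1 Proof of Lemma 1

Part (1) follows from (G1), because $W_{(0)}$ dominates $\lambda_{20m}$ times a standard Wishart matrix.

The norm bound in (2) follows from (G2) and $\sum_{I>m/20}\lambda_I\lesssim m\lambda_m$. The matrix bound follows by inverting $W\preceq W_{(1)}+\|W_{(2)}\|\mathbb 1$.

For (3), split $G$ and $\Lambda'$ after row $\lfloor m/20\rfloor$. By (G2), $\|\Lambda_2'G_2\|\lesssim\sqrt m\,\lambda_m$, so $\|\Lambda_2'G_2W^{-1}\|\lesssim m^{-1/2}$. For the first block, $G_1^T\Lambda_1'G_1=W-W_{(2)}$ gives

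$$\Lambda_1'G_1W^{-1}=(G_1^T)^+\big(\mathbb 1-W_{(2)}W^{-1}\big).$$

This is $\lesssim m^{-1/2}$ by (G1), parts (1) and (2), and Hölder's inequality.

Finally, the gradient of $\log\det W$ with respect to $G$ is $2\Lambda'GW^{-1}$, which has rank at most $m$. Now apply (G3). ∎

### A.2 Proof of Lemma 3

**Reduction to a Wishart density.** Let $x_0$ be the $20n\times n$ matrix of leading latent coordinates, and let $\Lambda_0$ be their covariance. Write $x_0=OW^{1/2}$, where $O^TO=\mathbb 1$ and $W=W_{(0)}$.

Lebesgue measure becomes a constant times $(\det W)^a\,dW\,dO$, with $a=(19n-1)/2$ [14, §2.1]. Given $O$, the matrix $W$ therefore has density

$$P(W)\propto(\det W)^ae^{-\operatorname{tr}(BW)/2},\qquad B=O^T\Lambda_0^{-1}O,\qquad \|B\|\le b_0:=20^{1+\alpha}.$$

Since $a>j$, extending $P$ by zero gives a $C^j$ function. After integration by parts, it suffices to prove

$$\int\|\nabla^jP\|\le c_0^j,\qquad\int|\operatorname{tr}\nabla^jP|\le c_0^j .$$

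Under $P$, write $Y=W^{-1}=B^{1/2}(\Gamma\Gamma^T)^{-1}B^{1/2}$, where $\Gamma$ is $n\times20n$. Put $y=b_0\|\Gamma^+\|^2$, so that $\|Y\|\le y$.

**Counting derivatives.** A *monomial* is a word in $Y$ and $B$, called its open word, multiplied by traces of other such words. Its *weight* is the product of the following factors:

- $b_0$ for each letter $B$;
- $2y$ for each $Y$ in the open word;
- $y$ for each $Y$ inside a trace;
- $n$ for each trace.

The weight bounds the operator norm. For a linear combination, we add the weights multiplied by the absolute values of the coefficients.

We have

$$\nabla P=(aY-B/2)P,\qquad\nabla_{ab}Y_{cd}=-\tfrac12(Y_{ca}Y_{bd}+Y_{cb}Y_{ad}).$$

Apply $\nabla$ to $P$ times a monomial with $d<j$ letters. There are four kinds of terms.

1. Differentiating $P$ multiplies the weight by at most $19ny+b_0$.
2. Differentiating the displayed $Y$ in an open word $AYA'$ produces $-\frac12(AY)^TYA'$. Over all positions, the weight factor is at most $dy$.
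3. The same derivative also produces $-\frac12\operatorname{tr}(AY)\,YA'$. If this is the $i$-th $Y$ from the left, then $i$ letters $Y$ move into a trace, and the weight factor is $2^{-i}ny$. The sum over positions is at most $ny$.
4. Differentiating the displayed $Y$ in $\operatorname{tr}(AYA')$ removes that trace and multiplies the open word on the left by $-\frac12[YA'AY+(YA'AY)^T]$. The total weight factor is at most $d\,2^{d+1}y/n$. This is at most $y$, since $j\le1+\log n$.

By induction, $\nabla^jP/P$ has weight at most $(22ny+b_0)^j$. Taking expectations with (G1) proves the first bound.

**The trace.** The scalar $H=\operatorname{tr}\nabla^jP/P$ has mean zero, because the integral of a derivative of $P$ vanishes. It is a combination of products of traces, with total weight at most $n(22ny+b_0)^j$.

For a fixed matrix $A$, the gradient of $\operatorname{tr}(AY)$ with respect to $\Gamma$ has norm at most $2\sqrt n\,\|\Gamma^+\|\,\|A\|\,y$. Differentiating one letter $Y$ thus costs a factor $2\|\Gamma^+\|/\sqrt n$ relative to the weight. There are at most $j$ letters, so

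$$|\operatorname{grad}H|\le2j\sqrt n\,\|\Gamma^+\|\,(22ny+b_0)^j .$$

By (G1) and (G3), $\|H\|_{L^2}\le c_0^j$ for a suitable $c_0$. This proves the second bound. ∎

## Appendix B: Explicit Solution for the Training Curve

### B.1 The Error and Its Derivatives

In this subsection we use units $\lambda_I=(t/I)^{1+\alpha}$. Let $t\to\infty$ and $M/t\to\infty$, and take $\sigma^2=\varsigma t$ with $\varsigma\in[0,1]$ fixed. The exponent may vary along the sequence, provided it converges. Write $W=W_t$ and $D=D_t$.

**Concentration.** By Lemma 1,

$$1/\|W^{-1}\|\le D\le\|W_{(2)}\|/\Pi_{tt}.$$

Here $\Pi_{tt}$ is a beta variable with bounded inverse moments. So $D/t$ and $t/D$ are bounded in every fixed $L^p$.

For the minimizer $\beta$ in (1), we have $|\beta|^2\le D\|W^{-1}\|$ and

$$|\operatorname{grad}\log D|\le2|\beta|\,\|\Lambda GW^{-1}\|.$$

Lemma 1 and (G3) now give

$$\|\log D-\mathbb E\log D\|_{L^4}\lesssim t^{-1/2}. \tag{6}$$

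**The limit.** Along a subsequence, $D/t$ converges to a constant $d>0$. Since $1/D=(W^{-1})_{tt}$, exchangeability gives $\operatorname{tr}W^{-1}\to1/d$.

Let $W_{-I}$ omit the $I$-th rank-one term, and put $\tilde q_I=g_I^TW_{-I}^{-1}g_I$. By interlacing, the conditional mean of $\tilde q_I$ differs from $\operatorname{tr}W^{-1}$ by at most $\|W_{-I}^{-1}\|$. Its conditional variance is at most $2t\|W_{-I}^{-1}\|^2$. Thus $\tilde q_I\to1/d$ in $L^2$, uniformly in $I$.

Take expectations in the identity

$$t=\sigma^2\operatorname{tr}W^{-1}+\sum_I\frac{\lambda_I\tilde q_I}{1+\lambda_I\tilde q_I}$$

and divide by $t$. Dominated convergence gives

$$1=\frac\varsigma d+\int_0^\infty\frac{dv}{1+d\,v^{1+\alpha}}=\frac\varsigma d+\Big(\frac{k_\alpha}d\Big)^{1/(1+\alpha)} .$$

This equation has a unique positive root $d(\varsigma)$, so the whole sequence converges. It satisfies $d(0)=k_\alpha$ and $d'(0)=1+\alpha$.

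**Derivatives.** If the second derivatives are bounded in $L^p$, difference quotients allow us to differentiate this limit. For the noise,

$$|\partial_\varsigma^2\log D|\le2t^2\|W^{-1}\|^2.$$

Therefore, at $\varsigma=0$,

$$t|\beta|^2/D=\partial_\varsigma\log D\to(1+\alpha)/k_\alpha . \tag{7}$$

For the exponent, take $\sigma=0$ and $M=\infty$. The numbers $\omega_I=\lambda_I(g_I^T\beta)^2/D$ sum to one. Put $Q=\sum_I\log^2(t/I)\,\omega_I$.

Differentiating (1) twice gives $|\partial_\alpha^2\log D|\le2Q$, where we use $\|W^{-1/2}G^T\Lambda^{1/2}\|\le1$. For $I\le t$ we have $\log^2(t/I)\lesssim\lambda_I$, so

$$Q\lesssim D\|\Lambda GW^{-1}\|^2+\|W^{-1}\|\,\Big\|\sum_{I>t}\log^2(I/t)\lambda_Ig_Ig_I^T\Big\|.$$

This is bounded in every fixed $L^p$ by Lemma 1 and (G2). Hence

$$\partial_\alpha\log D\to\partial_\alpha\log k_\alpha. \tag{8}$$

**The cutoff.** Apply (5) with $\epsilon=0$ and $M'=\infty$. Here $p_1\sim t(t/M)^\alpha/\alpha$, and $b^TVb/p_1\to1$ in $L^2$.

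Since $\mathbb E|Vb|^2=p_1^2+(t+1)p_2$, the quadratic term in (5) has relative size $O_P((t/M)^\alpha)$. By (7),

$$\log\frac{D(\infty)}{D(M)}=\frac{1+\alpha}{\alpha k_\alpha}\Big(\frac tM\Big)^\alpha(1+o(1)). \tag{9}$$

The error is in $L^2$, because the upper bound in (5) shows that the left side is $\lesssim(t/M)^\alpha$ in $L^4$.

### B.2 Proof of Theorem 7

Set $\delta_t=\log[D_t(\theta_n)/D_t(\theta_0)]$. Change the amplitude and exponent first, and then the cutoff. Equations (8) and (9) give

$$\sqrt{\mathcal N}\,\delta_t-\psi(t/n)\to0\quad\text{in }L^2,$$

uniformly on each range $t\ge cn$. The same estimates give $\sqrt{\mathcal N}\|\delta_t\|_{L^4}\lesssim1+\log(n/t)$ for all $t\le n$. For bounded $t$, this uses only Lemma 1(1) and (G2). In particular, $\max_t|\delta_t|\to0$ in probability.

Suppose first that the $g_{It}$ are revealed. Under $\theta_0$, the log-likelihood ratio is

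$$\ell=\frac12\sum_t\big[|z_t|^2(1-e^{-\delta_t})-C\delta_t\big].$$

Taylor expansion gives

$$\ell=S[\psi]-\frac14\int_0^1\psi^2+o_P(1),\qquad S[\psi]=\frac1{2\sqrt{\mathcal N}}\sum_t\psi(t/n)\big(|z_t|^2-C\big).$$

By the central limit theorem, $S[\psi]$ converges to $2^{-1/2}\int\psi\,dB$, jointly for finitely many $\psi$.

It remains to express $S$ through the observed errors. By approximation in $L^2$, we may take $\psi$ smooth and zero near the origin.

Put $\xi_t=\log D_t-\mathbb E\log D_t$. The quantity $|e_t|^2e^{-\mathbb E\log D_t}=e^{\xi_t}|z_t|^2$ is observable. Using it in place of $|z_t|^2$ changes $S$ by

$$\frac1{2\sqrt{\mathcal N}}\sum_t\psi(t/n)(e^{\xi_t}-1)(|z_t|^2-C)+\frac C{2\sqrt{\mathcal N}}\sum_t\psi(t/n)(e^{\xi_t}-1).$$

By (6), the first term has variance $O(1/n)$.

In the second term, replacing $e^{\xi_t}-1$ by $\xi_t$ changes the sum by $O(1)$ in $L^1$. The partial sums of $\xi_t$ are centered log-determinants, so they are $O(1)$ in $L^2$ by Lemma 1(3). Summation by parts shows that the second term is $O_P(\sqrt{C/n})$, which tends to zero.

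Thus $\ell$ agrees with a function of the curve up to $o_P(1)$. The variables $e^\ell$ have mean one and converge in law to a variable of mean one, so they are uniformly integrable. Their conditional expectations given the curve therefore have the same expansion. These are the likelihood ratios of the curve itself, which proves local asymptotic normality.

The information for $h$ is

$$\frac12\Big(\frac{1+\alpha}{\alpha k_\alpha}\Big)^2\int_0^1\tau^{2\alpha}\,d\tau=J.$$

Fitting $h_0$ and $h_1$ projects $\tau^\alpha$ off the orthonormal pair $1$ and $1+\log\tau$. The remaining squared norm is

$$\frac1{1+2\alpha}-\frac1{(1+\alpha)^2}-\frac{\alpha^2}{(1+\alpha)^4}=\frac1{1+2\alpha}\Big(\frac{\alpha}{1+\alpha}\Big)^4 .$$

This gives the second formula. ∎
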